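\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Sch}{{\bf S}}
\newcommand{\Scht}{{\bf T}}
\newcommand{\ra}{\rightarrow}
\newcommand{\pred}[1]{\mathit{#1}}
\newcommand{\chase}{\mathrm{chase}}
\newcommand{\homo}{\stackrel{\mathsf{hom}}{\ra}}
\newcommand{\cert}[3]{\mathrm{cert}(#1,#2,#3)}

\begin{document}

\sloppy

\title{Containment of LAV Schema Mappings:\\
A Short Proof of the Cal\`{\i}--Torlone Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In data exchange, one schema mapping is contained in another if every certain
  answer to a conjunctive query under the first is also one under the second.
  For mappings given by LAV TGDs, Cal\`{\i} and Torlone reduced containment to
  homomorphism tests on finitely many ``dummy'' instances. They showed that it
  is decidable when these instances have a finite chase under the first mapping,
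  relying on a depth bound of Johnson and Klug. We give a short, self-contained
  proof. The depth bound comes from one observation: if some pattern of at most
  $k$ facts first has a match in round $n+1$ of the chase, then another such
  pattern first has a match in round $n$. The proof also gives decidability,
  with no finiteness assumption, when every target TGD of the first mapping
  belongs to the second. For arbitrary LAV mappings the homomorphism criterion
  can fail, and we prove the corrected form, which refers to finite subsets of
  the chase.
\end{abstract}

\section{Introduction}

Moving data between databases with different schemas requires a specification
of how the schemas are related. In \emph{data exchange}~\cite{FKMP05}, this
specification is a \emph{schema mapping}. It consists of source-to-target
dependencies, which say what must be transferred, and target dependencies, which
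the result must obey. We consider \emph{LAV TGDs}, that is, tuple-generating
dependencies with one atom on the left and any number of atoms on the right.

For example, let the source store $\pred{book}(\mathit{Title},\mathit{Author})$,
and let $M'$ consist of
\begin{align*}
  \pred{book}(X,Y) &\ra \pred{wrote}(Y,X),\\
  \pred{wrote}(Y,X) &\ra \exists Z,V\ \pred{mentor}(Z,Y),\pred{wrote}(Z,V).
\end{align*}
The \emph{chase} enforces these dependencies by adding facts, with labelled
nulls for the unknown values. From a single book it builds an endless chain of
mentors. Now let $M$ consist only of $\pred{book}(X,Y) \ra \exists Z\,
\pred{wrote}(Y,X),\pred{mentor}(Z,Y)$. Every answer to a conjunctive query that
is certain under $M$ is certain under $M'$, and we say that $M$ is
\emph{contained} in $M'$. How can an algorithm decide such a containment, given
that the chase under $M'$ never stops?

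The comparison of mappings through conjunctive queries goes back to Fagin et
al.~\cite{FKNP08}, and is undecidable for general TGDs. For LAV TGDs, Cal\`{\i}
and Torlone~\cite{CaTo13} reduce containment to homomorphisms between the chases
of finitely many one-fact \emph{dummy instances} (their Theorem~1). They deduce
that containment is decidable if these instances have a finite chase under $M$
(their Theorems~2 and~3). The difficult step is to decide whether a finite
instance maps into an infinite chase, and for this they cite Johnson and
Klug~\cite{JoKl84}.

There are two usual elementary proofs of that step. The first bounds the depth
of a match by removing repetitive stretches from the paths of the chase graph,
while keeping track of the nulls that different paths share. It was given for
inclusion dependencies in~\cite{JoKl84}; see~\cite{CaGL12,AmBe26} for related
bounds for TGDs. The second rewrites the query
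backwards~\cite{CaLR03,BLMS11,KLMT12,GoOP14}. There termination is easy, but one
must first define a rewriting step, by unification with factorisation or by
piece-unifiers, and prove it sound and complete.

In this paper we prove the results of~\cite{CaTo13} with neither construction.
Call the \emph{depth} of an instance the first round of the chase in which it
has a match. We show in a few lines that the depths of the instances with at most
$k$ facts have no gaps (Lemma~\ref{lem:gap}). Up to renaming of nulls, only
finitely many such instances have a depth, so their number bounds all the
depths. Repeated variables and multi-atom heads need no separate treatment, and
the proofs use no external result.

The ingredients are known. The fact that $k$ facts have at most $k$ parents
underlies the polynomial-space algorithms that guess a derivation level by
level~\cite{JoKl84,BBCPV}. Counting queries with $k$ atoms is the usual
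termination argument for rewriting. Our simplification is to apply this count
directly to depths. The reduction to dummy instances follows the idea
of~\cite{CaTo13}, and we phrase it through the closure of LAV TGDs under
unions~\cite{CaKo09}.

One point about the original statement needs care. Theorem~1 of~\cite{CaTo13}
introduces both mappings with the same target TGDs $\Sigma_t$, but then refers to
a second set $\Sigma'_t$. We prove it when $\Sigma_t \subseteq \Sigma'_t$, which
covers the first reading. We also prove it for arbitrary $\Sigma'_t$ under the
finiteness hypothesis of their Theorem~3. With neither assumption it is false
(Example~\ref{ex:rays}), and we prove a corrected criterion that holds for all
LAV mappings.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:containment}
contains the proof, and Section~\ref{sec:concl} discusses its limits.

\section{Preliminaries}
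\label{sec:prelim}

\subsection{Basics}

A \emph{schema} is a finite set of predicates with arities. A \emph{fact} is an
atom whose arguments are constants or labelled nulls, and an \emph{instance} is a
possibly infinite set of facts. A \emph{homomorphism} from $A$ to $B$ is a map
$g$ on the values of $A$ that fixes constants and satisfies $g(A) \subseteq B$.
We write $A \homo B$ if there is one. For a conjunctive query $q$, the set of
answers to $q$ on $A$ that contain only constants is denoted by
$q^\downarrow(A)$. If $A \homo B$, then $q^\downarrow(A) \subseteq
q^\downarrow(B)$.

A \emph{LAV TGD} is a sentence $\sigma$ of the form $r(\bar X) \ra \exists \bar
Y\, \psi(\bar X,\bar Y)$, where $\psi$ is a conjunction of atoms over the
displayed variables and $\bar X$ is universally quantified. Variables may be
repeated. Sets of TGDs are always finite.

A \emph{trigger} on a fact $t = r(\bar a)$ is a pair $(\sigma,t)$ such that $t$
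arises from the body of $\sigma$ by substituting values for variables. An
instance \emph{satisfies} the trigger if it contains $\psi(\bar a,\bar b)$ for
some $\bar b$. It is a \emph{model} of a set $\Sigma$ of TGDs if it satisfies all
triggers of $\Sigma$ on its own facts. To \emph{apply} the trigger is to add
$\psi(\bar a,\bar v)$, where $\bar v$ consists of distinct fresh nulls. We then
call $t$ a \emph{parent} of the added facts.

\begin{lemma} \label{lem:ext}
  Let $A^+$ be obtained from $A$ by applying triggers $(\sigma_i,t_i)$ with $t_i
  \in A$, and let $g$ be a homomorphism from $A$ to $K$. If $K$ satisfies all the
  triggers $(\sigma_i,g(t_i))$, then $g$ extends to a homomorphism from $A^+$
  to~$K$.
\end{lemma}

\begin{proof}
  If the $i$-th trigger adds $\psi(\bar a,\bar v)$, then $K$ contains
  $\psi(g(\bar a),\bar b)$ for some $\bar b$. Send $\bar v$ to $\bar b$. These
  choices do not conflict, since the new nulls are all distinct and do not occur
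  in $A$. \qed
\end{proof}

We chase a finite instance $D$ in rounds. Let $\chase^0_\Sigma(D) = D$. Round
$n+1$ applies all triggers of $\Sigma$ on facts of $\chase^n_\Sigma(D)$ that have
not yet been applied, and its result is $\chase^{n+1}_\Sigma(D)$. These instances
are finite and computable, and every trigger on $\chase^n_\Sigma(D)$ is satisfied
in $\chase^{n+1}_\Sigma(D)$. Their union $\chase_\Sigma(D)$ is therefore a model
of $\Sigma$. Using Lemma~\ref{lem:ext} round by round, we get
\begin{equation} \label{eq:univ}
  \chase_\Sigma(D) \homo K \quad \text{for every model $K \supseteq D$ of $\Sigma$.}
\end{equation}

\subsection{Schema mappings}

\begin{definition}
  A \emph{LAV mapping} is a tuple $M = (\Sch,\Scht,\Sigma_{st},\Sigma_t)$. Here
  $\Sch$ and $\Scht$ are disjoint source and target schemas, $\Sigma_{st}$ is a
  set of LAV TGDs with bodies over $\Sch$ and heads over $\Scht$, and $\Sigma_t$
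  is a set of LAV TGDs over $\Scht$. We put $\Sigma = \Sigma_{st} \cup \Sigma_t$.
\end{definition}

A \emph{source instance} is a finite instance $I$ over $\Sch$ without nulls. A
\emph{solution} for $I$ is an instance $J$ over $\Scht$ such that $I \cup J$ is a
model of $\Sigma$. Solutions may be infinite, as they are in~\cite{CaTo13} when
the chase does not halt. For a conjunctive query $q$ over $\Scht$, the set
$\cert{q}{I}{M}$ of \emph{certain answers} is the intersection of the sets
$q^\downarrow(J)$ over all solutions $J$. The chase adds no source facts, so its
target part is a solution, and Equation~\eqref{eq:univ} gives the familiar
identity
\begin{equation} \label{eq:cert}
  \cert{q}{I}{M} = q^\downarrow(\chase_\Sigma(I)).
\end{equation}

\section{Containment of LAV Mappings}
\label{sec:containment}

\subsection{Definitions and a preliminary result}

Throughout, $M = (\Sch,\Scht,\Sigma_{st},\Sigma_t)$ and $M' =
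(\Sch,\Scht,\Sigma'_{st},\Sigma'_t)$ are LAV mappings, and $\Sigma$ and $\Sigma'$
are their sets of TGDs.

\begin{definition}[\cite{FKNP08,CaTo13}]
  We write $M \subseteq M'$ if $\cert{q}{I}{M} \subseteq \cert{q}{I}{M'}$ for all
  source instances $I$ and all conjunctive queries $q$ over $\Scht$.
\end{definition}

\begin{definition}
  Fix a finite instance $D$ and a set $\Gamma$ of LAV TGDs. The \emph{depth} of a
  finite instance $Q$ with $Q \homo \chase_\Gamma(D)$ is the least $n$ such that
  $Q \homo \chase^n_\Gamma(D)$.
\end{definition}

The next lemma takes the place of the results of~\cite{JoKl84}.

\begin{lemma}[No gaps] \label{lem:gap}
  If some instance with at most $k$ facts has depth $n+1$, then some instance
  with at most $k$ facts has depth $n$.
\end{lemma}

\begin{proof}
  Write $C_i = \chase^i_\Gamma(D)$. Let $Q$ have at most $k$ facts and depth
  $n+1$, and let $B \subseteq C_{n+1}$ be a homomorphic image of $Q$. For each
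  fact of $B \setminus C_n$, choose a trigger that added it in round $n+1$, and
  replace the fact by the corresponding parent. This turns $B$ into an instance
  $A \subseteq C_n$ with at most $k$ facts, whose depth $m$ is at most $n$.

  Applying the chosen triggers to $A$, with the same nulls as in the chase, gives
  an instance $A^+ \supseteq B$. Since $A \homo C_m$ and $C_{m+1}$ satisfies all
  triggers on $C_m$, Lemma~\ref{lem:ext} gives $A^+ \homo C_{m+1}$. Thus $Q \homo
  C_{m+1}$, so $m+1 \geq n+1$. Hence $m = n$. \qed
\end{proof}

\subsection{The test for containment}

\begin{definition}[\cite{CaTo13}]
  Consider the one-fact source instances whose predicate occurs in a body of
  $\Sigma_{st}$. The set $D_M$ of \emph{dummy instances} contains one
  representative of each, up to bijective renaming of constants.
\end{definition}

A dummy instance is determined by a predicate and a partition of its argument
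positions, so $D_M$ is finite and computable. We shall use two alternative
hypotheses. Each comes with a finite, computable subset $Q_D$ of
$\chase_\Sigma(D)$ for every $D \in D_M$.
\begin{enumerate}
\item[(a)] $\chase_\Sigma(D)$ is finite for all $D \in D_M$. Then $Q_D =
  \chase_\Sigma(D)$, which we compute by chasing until a round adds nothing.
\item[(b)] $\Sigma_t \subseteq \Sigma'_t$. Then $Q_D = \chase^1_\Sigma(D)$.
\end{enumerate}

\begin{theorem} \label{the:dummy}
  For all LAV mappings $M$ and $M'$, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $M \subseteq M'$;
  \item[(ii)] $Q \homo \chase_{\Sigma'}(D)$ for all $D \in D_M$ and all finite $Q
    \subseteq \chase_\Sigma(D)$.
  \end{enumerate}
  If (a) or (b) holds, they are also equivalent to each of the following:
  \begin{enumerate}
  \item[(iii)] $Q_D \homo \chase_{\Sigma'}(D)$ for all $D \in D_M$;
  \item[(iv)] $\chase_\Sigma(D) \homo \chase_{\Sigma'}(D)$ for all $D \in D_M$.
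  \end{enumerate}
\end{theorem}

\begin{proof}
  \underline{(i) $\Rightarrow$ (ii).} The source facts of $Q$ lie in $D$ and have
  no nulls, so we may assume that $Q$ is a nonempty set of target facts. Read $Q$
  as a query $q$, with its constants $\bar c$ as free variables and its nulls as
  existential variables. By Equation~\eqref{eq:cert}, $\bar c \in \cert{q}{D}{M}
  \subseteq \cert{q}{D}{M'} = q^\downarrow(\chase_{\Sigma'}(D))$. This says that
  $Q \homo \chase_{\Sigma'}(D)$.

  \underline{(ii) $\Rightarrow$ (i).} Condition (ii) extends to every one-fact
  source instance $\{t\}$. Indeed, either $\{t\}$ is a dummy instance up to a
  renaming of constants, which commutes with both chases, or
  $\chase_\Sigma(\{t\}) = \{t\}$.

  Let $\bar c \in \cert{q}{I}{M}$, and put $U = \bigcup_{t \in I}
  \chase_\Sigma(\{t\})$, using disjoint sets of nulls for different $t$. A
  trigger involves a single fact, so a union of models of $\Sigma$ is a model of
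  $\Sigma$. Since $I \subseteq U$, Equations~\eqref{eq:univ} and~\eqref{eq:cert}
  give $\bar c \in q^\downarrow(Q)$ for some finite $Q \subseteq U$. For each $t
  \in I$, condition (ii) and Equation~\eqref{eq:univ} yield
  \[
  Q \cap \chase_\Sigma(\{t\}) \homo \chase_{\Sigma'}(\{t\}) \homo
  \chase_{\Sigma'}(I).
  \]
  These parts of $Q$ share no nulls, so the homomorphisms combine to give $Q
  \homo \chase_{\Sigma'}(I)$. Hence $\bar c \in \cert{q}{I}{M'}$.

  The implications (iv) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are immediate.

  \underline{(iii) $\Rightarrow$ (iv).} Under (a) the two conditions coincide.
  Under (b), the rounds after the first apply only TGDs of $\Sigma_t$, and
  $\chase_{\Sigma'}(D)$ is a model of these. So Lemma~\ref{lem:ext} extends the
  homomorphism from $Q_D$ round by round. \qed
\end{proof}

Condition (ii) is a form of the known criterion by finite homomorphisms;
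see~\cite[Theorem~1]{JuLM22}. In general it cannot be replaced by (iv). The
following example adapts~\cite[Example~1]{JuLM22}, which is credited there to
Botoeva et al.

\begin{example} \label{ex:rays}
  Let $\Sigma_{st} = \Sigma'_{st} = \{s(X) \ra \exists Y,Z\, e(Y,Z)\}$, and let
  \[
  \Sigma_t = \{e(X,Y) \ra \exists Z\, e(Y,Z)\}, \qquad
  \Sigma'_t = \{e(X,Y) \ra \exists Z\, e(Z,X)\}.
  \]
  The only dummy instance is $\{s(a)\}$. The target parts of its two chases are
  the paths of nulls $\{e(u_i,u_{i+1}) \mid i \geq 0\}$ and $\{e(v_{i+1},v_i)
  \mid i \geq 0\}$. Every finite subset of the first maps into the second, so $M
  \subseteq M'$. The whole path does not: if $u_0$ is sent to $v_j$, then $u_j$
  is sent to $v_0$, which has no successor.
\end{example}

It remains to decide the homomorphism tests.

\begin{theorem} \label{the:hom}
  Given finite instances $Q$ and $D$ and a set $\Gamma$ of LAV TGDs, it is
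  decidable whether $Q \homo \chase_\Gamma(D)$. More precisely, let $Q$ have $k$
  facts, let $D$ have $c$ constants, and let the schema have $p$ predicates of
  arity at most $W$. Then $Q \homo \chase_\Gamma(D)$ if and only if $Q \homo
  \chase^N_\Gamma(D)$, where
  \[
  N = \bigl(1 + p\,(c+kW)^W\bigr)^k.
  \]
\end{theorem}

\begin{proof}
  An instance with at most $k$ facts that maps into $\chase_\Gamma(D)$ has at most
  $kW$ nulls, and its constants occur in $D$. Up to renaming of nulls there are
  therefore at most $N$ such instances, and renaming does not change depth. If
  $Q$ has depth $d$, then by Lemma~\ref{lem:gap} all of $0,\ldots,d$ occur as
  depths of such instances. Hence $d < N$. The converse is trivial, and
  $\chase^N_\Gamma(D)$ is finite and computable. \qed
\end{proof}

Theorem~2 of~\cite{CaTo13} is the case in which $Q$ is itself a finite chase
of~$D$. Their Theorem~3 is case (a) of the next result.

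\begin{theorem} \label{the:final}
  It is decidable whether $M \subseteq M'$ for LAV mappings such that (a)~every
  dummy instance of $M$ has a finite chase under $\Sigma$, or (b)~$\Sigma_t
  \subseteq \Sigma'_t$.
\end{theorem}

\begin{proof}
  Use Theorem~\ref{the:hom} to check condition (iii) of
  Theorem~\ref{the:dummy}. \qed
\end{proof}

\begin{example}
  Let $M$ have the single TGD
  \[
  s(X) \ra \exists Y_1,\ldots,Y_\ell\ e(X,Y_1), e(Y_1,Y_2), \ldots,
  e(Y_{\ell-1},Y_\ell),
  \]
  and let $M'$ have $s(X) \ra \exists Y\, e(X,Y)$ and $e(X,Y) \ra \exists Z\,
  e(Y,Z)$. For $D = \{s(a)\}$, the instance $Q_D$ consists of $s(a)$ and a path
  of length $\ell$ from $a$. It has depth $\ell$ in $\chase_{\Sigma'}(D)$, so $M
  \subseteq M'$. The shorter paths from $a$ realise the smaller depths. The
  example also shows that a depth bound must depend on $Q$; the bound printed in
  the proof of~\cite[Theorem~2]{CaTo13} omits this dependence.
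\end{example}

\begin{remark}
  The choice of chase variant in (a) does not matter. It is enough that for each
  $D \in D_M$ some finite model $K \supseteq D$ of $\Sigma$ maps into some
  $\chase^n_\Sigma(D)$. This holds whenever $D$ has a finite solution that maps
  into every solution, in particular when the restricted chase halts. Find $K$
  and $n$ by enumeration and put $Q_D = K$. Then $\chase_\Sigma(D) \homo Q_D
  \homo \chase^n_\Sigma(D)$, which gives (ii) $\Rightarrow$ (iii) $\Rightarrow$
  (iv). So Theorems~\ref{the:dummy} and~\ref{the:final} still hold.
\end{remark}

\section{Conclusions and Open Problems}
\label{sec:concl}

We have proved the containment test of~\cite{CaTo13} from the definitions, for
LAV mappings in which the first mapping has finite dummy chases or has only
target TGDs that also belong to the second. The restriction to one body atom
enters twice. A union of models is a model, which gives the reduction to dummy
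instances. Passing to parents does not increase the number of facts, which gives
the depth bound.

Our bound $N$ is exponential in $k$, whereas the bound of~\cite{JoKl84} for
inclusion dependencies is linear in the size of the query. An algorithm need not
run for $N$ rounds, however. It can stop at the first $n$ for which every set of
at most $k$ facts of $\chase^{n+1}_\Gamma(D)$ maps into $\chase^n_\Gamma(D)$. No
instance with at most $k$ facts then has depth $n+1$, so by Lemma~\ref{lem:gap}
none has a larger depth.

Two questions are left untouched.
\begin{enumerate}
\item[(1)] Cal\`{\i} and Torlone conjecture that containment is decidable for all
  LAV mappings. Theorems~\ref{the:dummy} and~\ref{the:hom} show only that
  non-containment is semi-decidable. The related problem of conservative
  extensions, in which queries may be restricted to part of the schema, is
  undecidable for TGDs with at most one body atom~\cite{JuLM22}.
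\item[(2)] We have not determined the complexity of containment under
  hypothesis~(a), where $Q_D$ may be much larger than $M$.
\end{enumerate}

\end{document}
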